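# EXACT ALMOST SURE RATES FOR S-ESTIMATORS AT ELLIPTICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact almost sure order of the error of an S-estimator of location-scatter at a smooth, strictly unimodal elliptical distribution in dimension $m\ge2$. The loss $\rho$ is nondecreasing, continuous at zero and eventually constant, but need not be smooth. The law of the iterated logarithm holds if and only if $\rho(\|x\|)$ has a square integrable weak gradient. If in addition $\rho'$ vanishes at zero and is Lipschitz near zero, the Bahadur remainder is $O(n^{-1}\log\log n)$ if and only if $\rho'$ has a square integrable weak derivative, and it is never of smaller order. For discontinuous $\rho$ we identify the almost sure limit set.

## 1. Introduction

S-estimators of multivariate location and scatter were studied by Davies [4], who proved strong consistency for a general monotone loss $\rho$. Their finer behavior is known at two extremes. For smooth $\rho$ they are asymptotically normal [4, 12]. For an indicator function one obtains the minimum volume ellipsoid, whose center converges weakly at the rate $n^{-1/3}$; see Davies [5] and, for the general phenomenon, Kim and Pollard [10].

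He and Wang [9] proved the law of the iterated logarithm (LIL) for S-estimators when, in effect, $\rho'$ is Lipschitz. They also gave a Bahadur representation with remainder $o(n^{-1+\epsilon})$, and suggested that $n^\epsilon$ could be replaced by a logarithmic factor. The general theorem of He and Shao [8] gives $O(n^{-1}\log\log n)$ for Lipschitz scores. These results provide sufficient conditions only. Exact almost sure orders are known for various M-estimators whose local empirical process has a scaling limit. See Arcones [1] for cube root rates, and Arcones [2] and Arcones and Mason [3] for Bahadur remainders.

Our aim is to determine how far the results of [9] on S-estimators can be extended at smooth elliptical distributions. We give one formula for the exact order of the error, valid for every loss in Davies' class, with no scaling limit assumed. It yields a necessary and sufficient condition for the LIL. Under a regularity condition at the origin, we also find necessary and sufficient conditions for the remainders of [9] and [8], and show that the latter cannot be improved for any such loss. To our knowledge, the converses and the exact orders for general $\rho$ are new.

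The main theorems are stated and proved in §2. In §3 we treat discontinuous losses, and determine the constant for the center of the minimum volume ellipsoid to within a factor of $1.09$ in every dimension $m\geq 2$.

## 2. Main results

Let $x_1,x_2,\dots$ be i.i.d. in $R^m$, $m\ge2$, and put $d(x,t,S)^2=(x-t)'S^{-1}(x-t)$. We assume the following throughout.

**(S1)** The density of $x_1$ is $|\Sigma|^{-1/2}f(d(x,\mu,\Sigma))$, where $f(\|x\|)$ is three times continuously differentiable on $R^m$ and $f'(r)<0$ for $r>0$.

**(S2)** $\rho:[0,\infty)\to[0,1]$ is nondecreasing and left continuous, $\rho(0+)=0$, and $\rho=1$ on $(c_0,\infty)$ for some $c_0$.

With $b_0=E\rho(d(x_1,\mu,\Sigma))$, the S-estimator minimizes $|S|$ subject to
$$n^{-1}\sum_{i=1}^n\rho(d(x_i,t,S))\le b_0. \tag{2.1}$$
For continuous $\rho$ the constraint holds with equality at the minimum, as in [9]. If there are several solutions, the size of an error or a remainder means its supremum over them.

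By affine equivariance we take $(\mu,\Sigma)=(0,I)$. Write $S=e^{2(sI+A)}$ with $A$ symmetric and of trace zero. Put $\eta=(t,A)$ and $\theta=(\eta,s)$, with Euclidean norm $|\cdot|$. The estimator is $\theta_n=(\eta_n,s_n)$, and the true value is $0$. Let $P$ be the law of $x_1$, let $P_n$ be the empirical measure, and set
$$G_n=P_n-P,\qquad K_\theta(x)=1-\rho(d(x,\theta)),\qquad \varepsilon_n=(n^{-1}\log\log n)^{1/2}.$$
For a unit vector $e$ define
$$\omega(\delta)^2=\int_{R^m}\{\rho(\|x+\delta e\|)-\rho(\|x\|)\}^2dx,$$
and let $\delta_n$ be the largest solution of
$$\delta^2=\varepsilon_n\,\omega(\delta). \tag{2.2}$$

The condition that will decide the LIL is

**(S3)** $\rho$ is absolutely continuous, and $\psi=\rho'$ satisfies $\int_0^\infty\psi(r)^2r^{m-1}dr<\infty$.

To describe the linear term, let $\nu$ be the probability measure on $(0,c_0]$ with $\rho(r)=\nu((0,r))$. Let $dv$ be surface measure on the unit sphere, with total mass $\sigma_m$. Put $\ell_\eta(r,v)=t'v+r\,v'Av$ and
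$$Q(\eta)=\tfrac12\langle\eta,V\eta\rangle=\tfrac12\iint\ell_\eta(r,v)^2|f'(r)|r^{m-1}dv\,\nu(dr),\qquad \kappa=\sigma_m\int r^mf(r)\,\nu(dr).$$
The form $Q$ is positive definite. Under (S3), define $J(x)$ by $\langle J(rv),\eta\rangle=\psi(r)\ell_\eta(r,v)$. Then $PJ=0$, and we put
$$\xi_n=V^{-1}P_nJ,\qquad R_n=\theta_n-(\xi_n,\,-\kappa^{-1}G_nK_0).$$
By symmetry, the location part of $V^{-1}J(x)$ is $c_1\psi(\|x\|)x/\|x\|$ for a constant $c_1>0$.

**Theorem 2.1.** *Under* (S1) *and* (S2), $\limsup_n|\theta_n|/\delta_n$ *is almost surely equal to a finite positive constant, and*
$$s_n=-\kappa^{-1}G_nK_0+O(\delta_n^2)\quad a.s.$$
*If* (S3) *holds, then $\delta_n\asymp\varepsilon_n$ and $R_n=o(\varepsilon_n)$ a.s. Otherwise $\delta_n/\varepsilon_n\to\infty$.*

Combining this with the LIL for sums, we obtain

**Corollary 2.1.** *Under* (S1) *and* (S2), $\theta_n=O(\varepsilon_n)$ *a.s. if and only if* (S3) *holds. In that case each coordinate of $\theta_n/(\sqrt2\,\varepsilon_n)$ has upper and lower limits $\pm\sigma$ a.s., where $\sigma^2$ is the variance of the corresponding coordinate of $(V^{-1}J,-K_0/\kappa)$.*

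For the remainder we add a condition at the origin.

**(S4)** $\psi(0)=0$, and $\psi$ is Lipschitz on some interval $[0,r_0]$, $r_0>0$.

Let $\varphi(\delta)=\sup_{0\le h\le\delta}\|\psi(\cdot+h)-\psi\|_{L^2(0,\infty)}$.

**Theorem 2.2.** *Assume* (S1)–(S4).

(a) *If $\varphi(z\delta)\le Cz^\alpha\varphi(\delta)$ for some $C,\alpha>0$ and all $z,\delta\in(0,1]$, then $\limsup_n|R_n|/(\varepsilon_n\varphi(\varepsilon_n))$ is almost surely a finite positive constant.*

(b) *Let $0<\alpha\le1$. Then $R_n=o(n^{-(1+\alpha')/2})$ a.s. for every $\alpha'<\alpha$ if and only if $\varphi(\delta)=O(\delta^{\alpha'})$ for every $\alpha'<\alpha$.*

(c) *$R_n=O(n^{-1}\log\log n)$ a.s. if and only if $\psi$ has an absolutely continuous version with $\psi'\in L^2$. In all cases $\limsup_n n|R_n|/\log\log n>0$ a.s.*

Part (b) with $\alpha=1$ characterizes the remainder obtained in [9]. The theorem also holds in the coordinates $(t,S)$, since the change of coordinates alters $R_n$ by $O(\varepsilon_n^2)$ and the lower bounds are proved for the location part.

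As an example, take $\rho(r)=1-(1-r^2)^p$ for $r\le1$. Here $p=0$ gives the minimum volume ellipsoid and $p=3$ gives the biweight. Computing $\omega$ and $\varphi$ near $r=1$ yields the following exact orders.

| $p$ | error $\theta_n$ | remainder $R_n$ |
|---|---|---|
| $0\le p<1/2$ | $\varepsilon_n^{2/(3-2p)}$ | not defined |
| $p=1/2$ | $\varepsilon_n\sqrt{\log n}$ | not defined |
| $1/2<p<3/2$ | $\varepsilon_n$ | $\varepsilon_n^{p+1/2}$ |
| $p=3/2$ | $\varepsilon_n$ | $\varepsilon_n^2\sqrt{\log n}$ |
| $p>3/2$ | $\varepsilon_n$ | $\varepsilon_n^2$ |

For $p=1$ the weight $\psi(r)/r$ is piecewise constant. Thus "piecewise differentiable" in [9, Theorem 3.1] must be read as including continuity. If instead $\rho$ is the Cantor function on $[1,2]$, then $\omega(\delta)^2\asymp\delta^{1+D}$ with $D=\log2/\log3$, and the exact order of the error is $(n^{-1}\log\log n)^{1/(3-D)}$.

We now turn to the proofs. Equation (2.2) is the almost sure analogue of the usual balance for upper bounds [16, Theorem 3.2.5]. The lower bounds for $R_n$ use Le Cam's two-point method, applied to a sample and a dilated copy of it.

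The letters $c,C$ denote positive constants that may change, and $N$ runs through the powers of 2. Two known inequalities will be used.

**Talagrand inequality** ([14], with the maximal inequality of [13]). *Suppose that $|g|\le B$ and $Pg^2\le\sigma^2$ for all $g$ in a class $\mathcal F$, and that $E\sup_{\mathcal F}|G_{2N}g|\le D$. Then, with probability at least $1-C(\log N)^{-3}$,*
$$\max_{N\le n\le2N}\sup_{\mathcal F}|G_ng|\le C(D+\sigma\varepsilon_N+B\varepsilon_N^2), \tag{2.3}$$
*where $C$ is absolute.*

By the Borel–Cantelli lemma, (2.3) holds a.s. for all large $N$, simultaneously for $O(\log N)$ prescribed classes for each $N$.

**Kolmogorov exponential bounds** (see [11, §8.1]). *If $g_n$ has variance $\sigma_n^2>0$ and $\varepsilon_n\sup|g_n|=o(\sigma_n)$, then for each $\gamma>0$,*
$$\Pr\{G_ng_n\ge\gamma\sigma_n\varepsilon_n\}=(\log n)^{-\gamma^2/2+o(1)}. \tag{2.4}$$

Under the same assumptions,
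$$\limsup_n G_ng_n/(\sigma_n\varepsilon_n)\ge\sqrt2\quad a.s. \tag{2.5}$$
Indeed, along $n_k=k^k$ the first $n_{k-1}$ observations are negligible by Bernstein's inequality. The remaining blocks are independent, and the probabilities (2.4) are not summable in $k$ when $\gamma<\sqrt2$.

**Lemma 2.1.** *The function $\omega$ is nondecreasing and subadditive. As $\delta\to0$, the ratio $\omega(\delta)/\delta$ has a limit in $(0,\infty]$, which is finite if and only if* (S3) *holds. Moreover,*
$$\omega(z\delta)\le C\sqrt z\,\omega(\delta),\qquad z,\delta\in(0,1], \tag{2.6}$$
*and there is $d_0>0$ such that*
$$P\sup_{|\tau-\theta|\le\delta}(K_\tau-K_\theta)^2\le C\omega(\delta)^2,\qquad |\theta|,\delta\le 2d_0. \tag{2.7}$$

*Proof.* We have $K_0=\int1\{\|x\|\le r\}\,\nu(dr)$. The overlap of two balls decreases as their centers separate, so $\omega$ is nondecreasing. Subadditivity is the triangle inequality, and it implies $\omega(\delta)/\delta\to\sup_{h>0}\omega(h)/h$. This supremum is finite exactly when $K_0$ has a weak gradient in $L^2(R^m)$, which is (S3).

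Put $\rho=0$ on the negative axis, and let
$$\Omega(\delta)^2=\int_0^\infty\{\rho(r+\delta)-\rho(r-\delta)\}^2r^{m-1}dr.$$
Clearly $\omega\le C\Omega$. On the cone $x'e\ge\|x\|/2$ we have $\|x+4\delta e\|\ge\|x\|+2\delta$. Hence the part $r\ge2\delta$ of the integral is at most $C\omega(4\delta)^2$. The other part is at most $C\delta^m\le C\omega(\delta)^2$, since $m\ge2$. Thus $\Omega\asymp\omega$ on $(0,1]$.

Next,
$$\Omega(\delta)^2=\iint W_\delta(a,a')\,\nu(da)\,\nu(da'), \tag{2.8}$$
where $W_\delta(a,a')$ is the integral of $r^{m-1}$ over those $r>0$ within $\delta$ of both $a$ and $a'$. For $z\le1/4$, $W_{z\delta}$ vanishes unless $|a-a'|\le\delta/2$. In that case
$$W_{z\delta}\le2z\delta(a+\delta)^{m-1}\le CzW_\delta.$$
This proves (2.6).

Finally, for parameters near $0$ all the $K_\theta$ vanish outside $\{\|x\|\le2c_0\}$. On this ball $d(x,\theta)$ is uniformly Lipschitz in $\theta$. Also, $d(x_1,\theta)$ has density at most $Cr^{m-1}$. The left side of (2.7) is therefore at most $C\Omega(C\delta)^2$. ∎

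By the lemma, $\delta_n\to0$, and $\delta_n/\varepsilon_n=\omega(\delta_n)/\delta_n$ behaves as stated in Theorem 2.1. Since $\omega(\delta)\le2(\delta/\delta_n)\omega(\delta_n)$ for $\delta\ge\delta_n$, we also have, for $C\ge1$,
$$\delta^2\le C\varepsilon_n\omega(\delta)\quad\Longrightarrow\quad\delta\le2C\delta_n. \tag{2.9}$$
In particular, $\delta_n\asymp\delta_N$ for $N\le n\le2N$.

**Lemma 2.2.** *Almost surely, for all large $n$,*
$$\sup_{|\theta|\le\delta}|G_n(K_\theta-K_0)|\le C\varepsilon_n\omega(\delta),\qquad\varepsilon_n\le\delta\le d_0. \tag{2.10}$$
*For $L<\infty$ and $0<z\le1$, with $C$ independent of both, almost surely*
$$\limsup_n\ \delta_n^{-2}\sup\{|G_n(K_\theta-K_\tau)|:\ |\theta|,|\tau|\le L\delta_n,\ |\theta-\tau|\le z\delta_n\}\le C\sqrt z. \tag{2.11}$$

*Proof.* Let $q=m(m+3)/2$ be the dimension of $\theta$. By (2.6) and (2.7), the class $\{K_\tau-K_\theta:|\tau-\theta|\le\delta\}$ has an envelope of $L^2(P)$ norm at most $C\omega(\delta)$. It is covered by $Cz^{-q}$ brackets of size $C\sqrt z\,\omega(\delta)$. The bracketing maximal inequality [15, Corollary 19.35] gives $D\le C\omega(\delta)/\sqrt N$. The bound (2.3) for this class is thus
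$$C\{\varepsilon_N\omega(\delta)+B(\delta)\varepsilon_N^2\},\qquad B(\delta)=\sup_r\{\rho(r+C\delta)-\rho(r)\}\le1.$$
Taking $\theta=0$ and dyadic $\delta$ proves (2.10).

For (2.11), cover $\{|\theta|\le L\delta_N\}$ by finitely many balls of radius $z\delta_N$, apply the bound to the doubled balls, and use (2.6). The term $B\varepsilon_N^2$ is $o(\delta_N^2)$, because either $\rho$ is continuous or $\varepsilon_N=o(\delta_N)$. ∎

*Proof of Theorem 2.1.* Let $b=1-b_0$ and
$$\lambda(\eta,s)=PK_\theta=e^{ms}\int K_0(y)f(\|t+e^{sI+A}y\|)\,dy.$$
This is a $C^3$ function, and $\lambda(0,s)=b+\kappa s+O(s^2)$.

Let $B_r$ be the centered ball of radius $r$. The ellipsoid $E=t+e^AB_r$ has the same volume as $B_r$, and its boundary lies at radius $r+\ell_\eta(r,v)+O(|\eta|^2)$ in direction $v$. Hence
$$P(E)-P(B_r)=\int(1_E-1_{B_r})\{f(\|x\|)-f(r)\}dx=\tfrac12f'(r)r^{m-1}\int\ell_\eta^2\,dv+o(|\eta|^2).$$
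The middle expression is negative for $\eta\ne0$. Integrating over $r$, we find that $\lambda(\cdot,s)$ has its unique maximum at $0$, and that
$$\lambda(\eta,s)=\lambda(0,s)-Q(\eta)+O(|\eta|^2|\theta|),\qquad\nabla_\eta\lambda=-V\eta+O(|\theta|^2). \tag{2.12}$$

Also, $\lambda(\eta,s)\to0$ as $|\eta|\to\infty$, uniformly in $s\le1$. Ellipsoids form a Glivenko–Cantelli class, so $\sup_\theta|G_nK_\theta|\to0$ a.s. Since $P_nK_\theta$ is upper semicontinuous, solutions exist for large $n$ and all of them tend to $0$, as in [4].

Almost surely no $q+1$ observations lie on a quadric. Thus $s\mapsto P_nK_{(\eta,s)}$ has jumps of size at most $q/n$. No point with $s<s_n$ satisfies (2.1), and so
$$\sup_\eta P_nK_{(\eta,s_n)}-q/n\ \le\ b\ \le\ P_nK_{\theta_n}. \tag{2.13}$$
The term $q/n$ can be omitted if $\rho$ is continuous.

*The upper bound.* By (2.10) and the LIL, $\sup_{|\theta|\le d_0}|G_nK_\theta|=O(\varepsilon_n)$. Hence $(0,C\varepsilon_n)$ eventually satisfies (2.1), while $\lambda(0,s_n)\ge b-C\varepsilon_n$. This gives $s_n=O(\varepsilon_n)$.

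Put $\delta=\max(|\theta_n|,\varepsilon_n)$. Comparing $\eta_n$ with $0$ in (2.13) gives $c|\eta_n|^2\le C\varepsilon_n\omega(\delta)+q/n$. Therefore $\delta^2\le C\varepsilon_n\omega(\delta)$, and $\theta_n=O(\delta_n)$ by (2.9). Since $P_nK_{\theta_n}=b+O(1/n)$, the expansion of $s_n$ follows from (2.10) and (2.12).

*The case in which* (S3) *holds.* Approximating $K_0$ by smooth functions in the Sobolev norm shows that $\theta\mapsto K_\theta$ is differentiable at $0$ in $L^2(P)$. Its derivative $\dot K$ has $\eta$-part $J$. For fixed $\tau$ and $M$, apply (2.3) to the single function
$$\varepsilon_N^{-1}(K_{\varepsilon_N\tau}-K_0)-\langle\tau,\dot K\rangle1\{|\dot K|\le M\}.$$
Its supremum norm is $o(1/\varepsilon_N)$, and its $L^2(P)$ norm tends to $0$ as $N\to\infty$ and then $M\to\infty$. Apply the LIL to $\dot K1\{|\dot K|>M\}$, and use (2.11) to pass from finitely many $\tau$ to a ball. We obtain
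$$\sup_{|\theta|\le L\varepsilon_n}|G_n(K_\theta-K_0-\langle\theta,\dot K\rangle)|=o(\varepsilon_n^2)\quad a.s.$$
Comparing $\eta_n$ with $\xi_n$ in (2.13) now gives $Q(\eta_n-\xi_n)=o(\varepsilon_n^2)$. Thus $R_n=o(\varepsilon_n)$, and the lower bound follows from the LIL for $\xi_n$.

*The case in which* (S3) *fails.* Now $s_n=o(\delta_n)$. Put $Z_n(\zeta)=\delta_n^{-2}G_n(K_{(\delta_n\zeta,0)}-K_0)$. By (2.11)–(2.13), almost surely, for every $\zeta$,
$$(Z_n-Q)(\eta_n/\delta_n)\ge(Z_n-Q)(\zeta)-o(1). \tag{2.14}$$
Take $\zeta=(e/k,0)$ with $k$ a positive integer. The function $K_{(\delta_n\zeta,0)}-K_0$ has mean $O(\delta_n^2)$, and its $L^2(P)$ norm is at least $c\,\omega(\delta_n/k)\ge c\,\omega(\delta_n)/k$. Since $\varepsilon_n=o(\omega(\delta_n))$, (2.5) gives
$$\limsup_n(Z_n-Q)(\zeta)\ge c/k-C/k^2,$$
which is positive for large $k$. If $\eta_n/\delta_n\to0$, the left side of (2.14) tends to $0$ by (2.11), a contradiction.

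In both cases the upper limit is constant by the Hewitt–Savage zero-one law. ∎

For the rest of this section we assume (S1)–(S4). Subadditivity gives $\varphi(\delta)\ge c\delta$ on $(0,1]$.

**Lemma 2.3.** *Let $\Phi\ge\varphi$ be nondecreasing, with $\Phi(2\delta)\le2\Phi(\delta)$ and $\Phi(z\delta)\le Cz^\alpha\Phi(\delta)$ for some $\alpha>0$ and all $z,\delta\in(0,1]$. Then $R_n=O(\varepsilon_n\Phi(\varepsilon_n))$ a.s.*

*Proof.* Since $\psi$ may be unbounded, we smooth it at the scale of the remainder. Fix a large $L$. Put $\varepsilon=\varepsilon_N$ and $a=\varepsilon\Phi(\varepsilon)$. For large $N$,
$$\varepsilon^2\le Ca,\qquad\Phi(a)\le N^{-c}\Phi(\varepsilon). \tag{2.15}$$

With a smooth cutoff, write $\psi=\psi_0+\psi_1$. Here $\psi_0$ is Lipschitz with $\psi_0(0)=0$, and $\psi_1$ is supported in $[r_0/2,c_0]$ and has $L^2$ modulus at most $C\Phi$. Let $u_a$ be the uniform density on $[-a,a]$. Let $\rho^a$ be the primitive of $\psi_0+\psi_1*u_a$ vanishing at $0$, and put $K^a_\theta=1-\rho^a(d(\cdot,\theta))$.

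The difference $\rho^a(r)-\rho(r)$ is the average over $y\in[0,a]$ of
$$\tfrac12\int_0^y\{\psi_1(r+z)-\psi_1(r+z-y)\}dz.$$
Consequently $K_\theta-K_\theta^a$ has $L^2(P)$ norm at most $Ca\Phi(a)$ and supremum norm at most $Ca^{1/2}\Phi(a)$. These functions are uniformly Hölder of order $1/2$ in $\theta$, so a net of $N^C$ of them approximates the others uniformly to within $N^{-3}$. Bernstein's inequality on this net and (2.15) give, a.s. for large $N$ and $N\le n\le 2N$,
$$\sup_{|\theta|\le L\varepsilon}|G_n(K_\theta-K_\theta^a)|\le C(a\varepsilon+a^{1/2}\varepsilon^2)\Phi(a)\log N+CN^{-3}\le Ca^2. \tag{2.16}$$

Next, with $\delta=|\theta-\tau|$ and gradients taken in the parameter,
$$\|\nabla K^a_\theta-\nabla K^a_\tau\|_{L^2(P)}\le C\Phi(\delta),\qquad\|\nabla K^a_\theta-\nabla K^a_\tau\|_\infty\le Ca^{-1/2}\Phi(\delta).$$
Indeed, the contribution of $\psi_0$ is uniformly Lipschitz in $\theta$. The other contribution is $-k(d)\nabla d$ with $k=\psi_1*u_a$, and $d$ is smooth wherever this is nonzero. The second bound then follows from the Cauchy–Schwarz inequality in the convolution. For the first, use
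$$\|k-k*u_\delta\|_2+\delta\|(k*u_\delta)'\|_2\le C\Phi(\delta)$$
and the bound on the density of $d(x_1,\theta)$.

Dyadic chaining with Bernstein's inequality [16, Lemma 2.2.10] shows that the class $\{\nabla K^a_\theta-\nabla K^a_0:|\theta|\le L\varepsilon\}$ has
$$D\le C\sum_{j\ge0}\Phi(2^{-j}\varepsilon)\Big\{\sqrt{\frac{j+1}N}+\frac{j+1}{a^{1/2}N}\Big\}\le Ca.$$
The right side of (2.3) is therefore $O(a)$ for this class. Moreover, $\nabla K_0^a-\dot K$ has $L^2(P)$ norm at most $C\Phi(a)$. By Kolmogorov's maximal inequality and (2.15), $G_n(\nabla K_0^a-\dot K)=O(a)$ a.s.

Together with (2.12), these bounds show that the $\eta$-gradient of $\lambda(\theta)+G_nK^a_\theta$ is $-V(\eta-\xi_n)+O(a)$, uniformly for $|\theta|\le L\varepsilon$. Integrate from $\xi_n$ to $\eta_n$, and use (2.16) and (2.13) without the term $q/n$. This gives
$$0\le-Q(\eta_n-\xi_n)+Ca|\eta_n-\xi_n|+Ca^2.$$
Thus $\eta_n-\xi_n=O(a)$. The last coordinate of $R_n$ is $O(\varepsilon_n^2)$ by Theorem 2.1. ∎

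For the lower bounds, let $w(y)=e^{-y}\psi(e^y)$ and $\Delta_hw=w(\cdot+h)-w$. Let $Y=[\log(r_0/2),\infty)$, with $r_0$ so small that $w$ does not vanish a.e. on $Y$. Norms of $w$ are taken over $Y$. We have
$$\sup_{0\le h\le\delta}\|\Delta_hw\|_2\asymp\varphi(\delta).$$
To see this, note that both sides are at least $c\delta$, and that $\psi_0$ contributes $O(\delta)$ to each. Up to a term $O(\delta)$, the modulus of $\psi_1$ is equivalent to $\inf_k\{\|\psi_1-k\|_2+\delta\|k\|_{H^1}\}$ [6, Chapter 6]. This quantity changes only by bounded factors under smooth changes of variable and smooth nonvanishing multipliers.

A sample may miss tall, thin spikes of $w$, so we need a truncated modulus. For $\delta$ a negative power of 2, let $H(\delta)$ be the infimum of the $z>0$ such that
$$\sup_{0\le h\le\delta}\int_Y\min\{(\Delta_hw)^2/z^2,\ \delta^{-3/2}\}\,dy\le1.$$
Clearly $H\le C\varphi$.

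**Lemma 2.4.** *For small dyadic $\delta$, $\varphi(\delta)\le C\sum_{j\ge0}H(2^{-j}\delta)$. If $\liminf_{\delta\to0}H(\delta)/\delta<\infty$, then $\varphi(\delta)=O(\delta)$.*

*Proof.* Let $z>H(\delta)$ and $M=z\delta^{-3/4}$. Write $[k]=\|\min(|k|,M)\|_2$, which satisfies the triangle inequality. Divide $Y$ into intervals of length $\delta$, and on each let $w_\delta$ equal a median of $w$.

For each $y$, at least half of the $y'$ in the same interval satisfy $|w(y)-w(y')|\ge|w(y)-w_\delta(y)|$. Therefore
$$[w-w_\delta]^2\le\frac4\delta\int_0^\delta[\Delta_hw]^2dh\le4z^2.$$
Likewise $[w-w_{\delta/2}]\le2z$. Hence $[w_\delta-w_{\delta/2}]\le4z$ and $[\Delta_\delta w_\delta]\le5z$.

These last two functions are constant on intervals of length $\delta/2$, and $M^2\delta/2>25z^2$ for small $\delta$. Thus neither reaches the level $M$, and
$$\|w_\delta-w_{\delta/2}\|_2+\|\Delta_\delta w_\delta\|_2\le9H(\delta).$$
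The same median inequality without truncation shows that $w_\delta\to w$ in $L^2$. Since $\|\Delta_hw_\delta\|_2\le\|\Delta_\delta w_\delta\|_2$ for $h\le\delta$, the first assertion follows by telescoping.

For the second, $\delta^{-1}\Delta_\delta w_\delta$ tends to $w'$ as a distribution and is bounded in $L^2$ along a sequence. Hence $w'\in L^2$. ∎

**Lemma 2.5.** *There are $c,\gamma>0$ with the following properties.*

(i) *If $\beta_n$ is dyadic, $\beta_n\asymp\varepsilon_n$ and $\beta_n\le\gamma\varepsilon_n$, then with positive probability $|R_n|\ge c\,\varepsilon_nH(\beta_n)$ infinitely often.*

(ii) *Along $n=4^j$, $\liminf\Pr\{|R_n|\ge c\,n^{-1/2}H(n^{-1/2})\}>0$.*

*Proof.* Let $\delta=\beta_n$ in (i) and $\delta=n^{-1/2}$ in (ii). Let $z_n$ be the asserted lower bound. We may suppose that $H(\delta)>0$.

By the definition of $H$ there is $h\in[0,\delta]$ with the following property. If
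$$U(x)=(\Delta_hw)(\log\|x\|)\,x'e$$
and $\bar U$ is $U$ truncated at $\pm H(\delta)\delta^{-3/4}$, then $\sigma^2=P\bar U^2\ge cH(\delta)^2$. Both functions are odd. By symmetry and the contraction principle [11, Theorem 4.4], for sums over any fixed set of indices and any real $y$,
$$\Pr\Big\{\Big|y+\sum U(x_i)\Big|\ge z\Big\}\ge\tfrac14\Pr\Big\{\Big|\sum\bar U(x_i)\Big|\ge z\Big\},\qquad z>0. \tag{2.17}$$

Let $Tx=e^{h\chi(\|x\|)}x$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[0,3c_0]$, and $\chi=0$ beyond $4c_0$. We apply $T$ to a sample point by point. The law of $Tx_1$ has density $1+O(h)$ with respect to $P$, uniformly in $x$. By the Cauchy–Schwarz inequality, for a sample $X$ of size at most $n$ and any event $E$,
$$\Pr\{TX\in E\}\le e^{Cnh^2}\Pr\{X\in E\}^{1/2}. \tag{2.18}$$

Let $\mathcal B_n$ be the set of samples of size $n$ for which solutions exist and all of them satisfy $|\theta_n|\le d_0$ and $|R_n|<z_n$. Suppose that $X$ and $TX$ both belong to $\mathcal B_n$. For parameters near $0$,
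$$K_{(e^ht,A,s+h)}(Tx)=K_{(t,A,s)}(x)\quad\text{for all }x.$$
This correspondence sends a solution for either sample to a feasible point for the other. It therefore sends solutions to solutions. The location remainders $R$ and $R'$ of corresponding solutions satisfy
$$e'(R-e^{-h}R')=c_1P_nU.$$
Consequently,
$$|P_nU|\ge2z_n/c_1\quad\Longrightarrow\quad X\notin\mathcal B_n\ \text{ or }\ TX\notin\mathcal B_n. \tag{2.19}$$

In case (ii), Lindeberg's theorem applies to $\bar U$. For small $c$, (2.17) shows that the left event in (2.19) has probability bounded away from $0$. By (2.18), the same is true of $\{X\notin\mathcal B_n\}$. Consistency now gives (ii).

For (i), take $n=n_k=k^k$. Let $p_k(y)$ be the conditional probability of $\{X\notin\mathcal B_n\}$, given that the vector $X^{(k)}$ of the first $n_{k-1}$ observations equals $y$. If $c$ is small relative to $\gamma$, then (2.4) and (2.17)–(2.19) give, for large $k$ and every $y$,
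$$p_k(y)+(\log n)^{C\gamma^2}p_k(Ty)^{1/2}\ge(\log n)^{-\gamma^2}.$$
Choose $\gamma$ so small that this implies
$$\max\{p_k(y),p_k(Ty)\}\ge\pi_k:=(\log n_k)^{-1/2}.$$

Since $n_{k-1}h^2\to0$, the total variation distance between the laws of $X^{(k)}$ and $TX^{(k)}$ tends to $0$. Hence the event $E_k=\{p_k(X^{(k)})\ge\pi_k\}$ has probability at least $1/3$ for large $k$.

Now $\sum\pi_k=\infty$. The reverse Fatou lemma, applied to $\sum_{k\le j}\pi_k1_{E_k}/\sum_{k\le j}\pi_k$, shows that $\sum_kp_k(X^{(k)})=\infty$ with probability at least $1/3$. Lévy's conditional Borel–Cantelli lemma and strong consistency give (i). ∎

*Proof of Theorem 2.2.* All the upper limits in question are constant by the Hewitt–Savage law.

(a) The upper bound is Lemma 2.3 with $\Phi=\varphi$. For the lower bound, let $\delta$ be the largest dyadic number not exceeding $\gamma\varepsilon_n$. In Lemma 2.4 the terms with $j>j_0$ contribute at most $C2^{-\alpha j_0}\varphi(\delta)$. For a large fixed $j_0$, we can therefore choose $\beta_n\in[2^{-j_0}\delta,\delta]$ with $H(\beta_n)\ge c\varphi(\varepsilon_n)$. Apply Lemma 2.5(i).

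(b) Sufficiency is Lemma 2.3 with $\Phi(\delta)=C\delta^{\alpha'}$, for each $0<\alpha'<\alpha$. Conversely, if $R_n=o(n^{-(1+\alpha')/2})$ a.s., then Lemma 2.5(ii) gives $H(\delta)=O(\delta^{\alpha'})$. Lemma 2.4 gives the same bound for $\varphi$.

(c) The condition on $\psi$ is equivalent to $\varphi(\delta)\asymp\delta$. If it holds, apply (a). If it fails, then $H(\delta)/\delta\to\infty$ by Lemma 2.4, and Lemma 2.5(i) gives $\limsup|R_n|/\varepsilon_n^2=\infty$ a.s. ∎

## 3. Applications to discontinuous losses and the minimum volume ellipsoid

By (2.8),
$$\omega(\delta)^2\le C\delta\,(\nu\times\nu)\{|a-a'|\le2\delta\}.$$
Thus $\delta_n=o(\varepsilon_n^{2/3})$ if $\rho$ is continuous. If $\rho$ has a jump, then $\omega(\delta)^2\asymp\delta$ and $\delta_n\asymp\varepsilon_n^{2/3}$. In this slowest case we can identify all the limit points. The method, a functional LIL followed by maximization, is that of Arcones [1]; see also [7].

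Let $\rho$ have jumps $a_j>0$ at the points $r_j$. Let $\mathcal H$ be the Hilbert space of functions $h(j,v,u)$, with $v$ a unit vector and $u\in R$, normed by
$$\|h\|^2=\sum_jf(r_j)r_j^{m-1}\iint h(j,v,u)^2\,du\,dv.$$
Put
$$k_\zeta(j,v,u)=a_j\big(1\{u\le\ell_\zeta(r_j,v)\}-1\{u\le0\}\big).$$

**Theorem 3.1.** *Assume* (S1) *and* (S2), *and suppose that $\rho$ has at least one jump. Almost surely, for any choice of solutions, the sequence $(n/\log\log n)^{1/3}\eta_n$ is bounded and its set of limit points is*
$$\mathcal C=\{\eta:\ \eta\text{ maximizes }\zeta\mapsto\langle h,k_\zeta\rangle-Q(\zeta)\text{ for some }h\in\mathcal H\text{ with }\|h\|\le\sqrt2\}.$$

*Proof.* Boundedness follows from Theorem 2.1. We may replace $\delta_n$ by $\varepsilon_n^{2/3}$ in (2.11) and (2.14). Then $Z_n(\zeta)=G_ng_{n,\zeta}/\varepsilon_n$, where
$$g_{n,\zeta}=\delta_n^{-1/2}(K_{(\delta_n\zeta,0)}-K_0).$$

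The covariance of $g_{n,\zeta}$ and $g_{n,\zeta'}$ tends to $\langle k_\zeta,k_{\zeta'}\rangle$. For finitely many atoms of $\nu$, this follows by writing $x=(r_j+\delta_nu)v$. By (2.8), the rest of $\nu$ contributes a limiting variance of at most $C\sum a_j^2$, summed over the omitted atoms.

For any nonzero finite combination $\sum c_ik_{\zeta_i}$, it follows that
$$\limsup_n\sum_ic_iZ_n(\zeta_i)=\sqrt2\,\Big\|\sum_ic_ik_{\zeta_i}\Big\|\quad a.s. \tag{3.1}$$
The lower bound is (2.5). For the upper bound, freeze $\delta_n$ on blocks of integers with ratio $1+z$ and use Bernstein's maximal inequality. By (2.11) the freezing costs $O(\sqrt z)$. Then let $z\to0$.

By (2.11), every subsequence of $(Z_n)$ has a further subsequence that converges locally uniformly to a continuous function. By (3.1) for rational data and the Riesz representation theorem, the limit is $\zeta\mapsto\langle h,k_\zeta\rangle$. Here $\|h\|\le\sqrt2$, and $h$ lies in the closed span $\mathcal H_0$ of the $k_\zeta$.

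Conversely, equality in (3.1) and in the Cauchy–Schwarz inequality shows that every rational combination, normalized to length $\sqrt2$, occurs as such an $h$. These combinations are weakly dense in the ball of the infinite-dimensional space $\mathcal H_0$. Since the set of limits is closed, it consists exactly of the functions $\langle h,k_\cdot\rangle$ with $\|h\|\le\sqrt2$.

Now (2.14) shows that every limit point of $\eta_n/\delta_n$ lies in $\mathcal C$. It also shows that $\eta$ is a limit point whenever it is the unique maximizer for some $\|h\|\le\sqrt2$.

It remains to show that such points are dense in $\mathcal C$. If $\eta$ is a maximizer for $h$ and $0<z<1$, then $z\eta$ is a maximizer for $zh(j,v,u/z)$, whose norm is $z^{3/2}\|h\|<\sqrt2$. Add a small positive multiple of
$$a_j\,\mathrm{sign}(\ell_{z\eta}(r_j,v)-u)\,e^{-|u|}.$$
This makes $z\eta$ the unique maximizer and keeps the norm below $\sqrt2$. ∎

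The minimum volume ellipsoid corresponds to $\rho(r)=1\{r>r_1\}$. Let $t_n$ be its center. Let $M_p=\sigma_m^{-1}\int|e'v|^pdv$, so that
$$M_1=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m+1)/2)},\qquad M_2=\frac1m,\qquad M_3=\frac{2M_1}{m+1}.$$

**Corollary 3.1.** *Under* (S1), *almost surely,*
$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/3}d(t_n,\mu,\Sigma)=\Lambda_m\Big(\frac{6f(r_1)}{\sigma_mr_1^{m-1}f'(r_1)^2}\Big)^{1/3},$$
*where $\Lambda_m$ depends only on $m$ and*
$$M_3^{-1/3}\le\Lambda_m\le(m^2M_1)^{1/3}.$$
*The ratio of these two bounds is at most $(4/\pi)^{1/3}<1.09$.*

*Proof.* By Theorem 3.1 the upper limit is $\max\{\|t\|:(t,A)\in\mathcal C\}$. Write $f$ and $f'$ for the values at $r_1$. Then
$$\langle h,k_\zeta\rangle-Q(\zeta)=r_1^{m-1}\int\!\!\int_0^{\ell_\zeta(r_1,v)}\{f\,h(v,u)-|f'|u\}\,du\,dv.$$
Rescaling $h$, $u$ and $A$ shows that $\Lambda_m$ depends only on $m$.

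For the lower bound, take $h=|f'|u/f$ for $u$ between $0$ and $t'v$, and $h=0$ elsewhere. Then $(t,0)$ maximizes the inner integral for every $v$, and
$$\|h\|^2=\frac{f'^2r_1^{m-1}\sigma_mM_3\|t\|^3}{3f}.$$
Setting this equal to 2 gives the bound.

For the upper bound, let $(\tau e,A)$ be a maximizer for some $\|h\|\le\sqrt2$, and put $F(y)=\langle h,k_{(ye,A)}\rangle$. The increments of $y\mapsto k_{(ye,A)}$ are orthogonal, with squared norm $fr_1^{m-1}\sigma_mM_1$ per unit length. Hence
$$\int F'(y)^2dy\le2fr_1^{m-1}\sigma_mM_1.$$
Maximality gives $F(\tau)-F(y)\ge\beta(\tau^2-y^2)/2$, where $\beta=|f'|r_1^{m-1}\sigma_m/m$. Integrating over $0\le y\le\tau$, we get
$$\beta\tau^3/3\le\int_0^\tau yF'(y)\,dy\le(\tau^3/3)^{1/2}(2fr_1^{m-1}\sigma_mM_1)^{1/2},$$
which is the stated bound.

Finally, log-convexity of the gamma function gives $\Gamma(x)^2/\Gamma(x+\frac12)^2\le(x+\frac12)/x^2$. With $x=m/2$ this yields $m^2M_1M_3\le4/\pi$. ∎

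*Remark.* The constant $\Lambda_m$ is determined exactly by the variational problem in Theorem 3.1. We have not found a closed form for it.
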